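# Test Error of Federated Learning under Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling rules for federated learning are designed for the empirical risk, although their purpose is better prediction. Their probabilities and weights depend on the whole training set, so the stability theory of uniform sampling does not cover them. We obtain dimension-free upper and lower bounds on their test error for smooth convex losses. The optimal probabilities of Rizk, Vlaski and Sayed, computed at the empirical minimizer, can overfit: with $K$ agents and $K$ uploads, their test error can be at least of order $K^{-1/3}$ for every stable step-size. The same formulas evaluated at the current iterate attain the optimal order $K^{-1/2}$. We then mix the probabilities with the uniform distribution and multiply each weight by an independent uniform variable. This makes the recursion nonexpansive in Wasserstein distance, and the full gain of importance sampling passes to the test error. The resulting bound depends on the mean of the gradient norms in place of their root mean square, and its two leading terms are minimax optimal. It extends to multiple local epochs.

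## I. Introduction

Consider $K$ agents, where agent $k$ holds random samples $x_{k,1},\dots,x_{k,N_k}$. A server trains a model $w\in\mathbb R^M$ on the empirical risk

$$P(w)=\frac1K\sum_{k=1}^KP_k(w),\qquad P_k(w)=\frac1{N_k}\sum_{n=1}^{N_k}Q_k(w;x_{k,n}).$$

The model is then judged by the population risk $J(w)=\mathbb EP(w)$. We write $w^o$ for a minimizer of $P$ and $w^\star$ for a minimizer of $J$. The *test error* of an output $\bar w$ is $\mathbb EJ(\bar w)-J(w^\star)$. The server contacts $L$ agents in each of $R$ rounds, for a total of $T=LR$ uploads.

Rizk, Vlaski and Sayed [1] proposed ISFedAvg, which samples both agents and data non-uniformly and removes the bias with weights. They derived optimal probabilities in terms of the gradients at $w^o$, and suggested the current iterate as a substitute for $w^o$. Their experiments contain two observations that their theory does not cover: importance sampling lowered the test error, and the substitute probabilities trained better than the optimal ones.

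We show that the gain in test error can be guaranteed, and that the choice between the two sets of probabilities can change the learning rate. For a smoothed form of the current-iterate rule, Theorem 1 gives

$$\mathbb EJ(\bar w)-J(w^\star)\lesssim\frac{sD}{\sqrt T}+\beta D+\delta D^2\Big(\frac1R+\frac1m\Big).\tag{1}$$

Here $D$ bounds the initial distance to $w^\star$, $\delta$ is the smoothness constant, $s$ measures the *mean* gradient norm at $w^\star$, and $\beta^2=\mathbb E\|\nabla P(w^\star)\|^2$. The number $m$ equals $K$ for independent agents and can be larger for independent samples. Throughout, $\lesssim$ hides a universal constant, and $c,C$ denote positive universal constants.

Theorem 2 shows that no algorithm improves the first two terms of (1). Theorem 3 shows that the probabilities computed at $w^o$ can give a rate no better than $T^{-1/3}$.

### A. Related Work

Importance sampling for stochastic gradient methods is studied in [2]–[5], and for agent selection in [1], [6]. Their guarantees concern the objective being optimized. Statistical limit theorems in fixed dimension appear in [7].

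Dimension-free bounds for methods that reuse data usually rest on algorithmic stability [8]. The analyses in [9], [10], and the federated analysis in [11], sample independently of the data. For adaptive sampling, the closest results are the PAC-Bayes bounds of London [12] and of Zhou, Lei and Kabán [13], [14]. These bounds pay for the divergence of the entire index sequence from uniform sampling. That divergence grows linearly in $T$ when the probabilities stay away from uniform, so the bounds do not vanish when $T$ is comparable to the sample size. They also omit the importance weights, which [14] identifies as the main obstacle to the analysis.

**Table I.** Guarantees for sampled gradient methods.

| References | Data-dependent sampling | Importance weights | Guarantee |
|---|---|---|---|
| [1]–[3], [6] | yes | yes | optimization error |
| [9]–[11] | no | no | test error |
| [12]–[14] | yes | no | test error, with a divergence penalty |
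| this work | yes, two layers | yes | test error, with lower bounds |

Several ingredients below are borrowed. Lemma 3 is the self-bounding argument of Lei and Ying [10], applied to Bregman divergences. Mixing with the uniform distribution is classical [3], [15]. The comparison with gradient descent in Lemma 5 is used for reproducibility in [16]. Penalties that vanish on the training data, indexed by a code, come from the overfitting constructions in [17]–[20]. The new ingredients are the transport bounds of Lemma 1, the random factor that improves them, and a construction in which unbiased sampling noise causes the overfitting.

### B. Stable Probabilities and Stable Weights

A stability proof compares two runs on almost identical data. Under importance sampling the runs use slightly different probabilities, and close probabilities do not give equally close weights.

Suppose an agent receives weight $1/p$ with probability $p$, and weight zero otherwise. If $p$ changes by $\gamma$, then with probability at least $\gamma$ one run selects the agent and the other does not. The mean-square difference of the weights has order $\gamma$, while convexity only absorbs errors of order $\gamma^2$.

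Now multiply the weight by a uniform variable on $[0,2]$. The result can be written as $(2/p)(1-u/p)_+$, with $u$ uniform on $[0,1]$. With a shared $u$, the runs disagree on the selection only when the weight is almost zero. The mean-square difference drops to order $\gamma^2$.

## II. Algorithm Derivation

Given scores $t_1,\dots,t_N\ge0$ with mean $\bar t$, a *draw* selects index $j$ with probability $p_j$ and gives it the weight $\omega=\xi/(Np_j)$. We use two kinds:

- **Plain:** $p_j=t_j/(N\bar t)$ and $\xi=1$.
- **Smoothed:** $p_j=(t_j+\bar t)/(2N\bar t)$, and $\xi$ is independent and uniform on $[0,2]$.

If $\bar t=0$, we take $p$ uniform.

For an array of vectors $g=(g_{k,n})$, let

$$\bar g_k=\frac1{N_k}\sum_ng_{k,n},\quad \bar g=\frac1K\sum_k\bar g_k,\quad \|g\|_k^2=\frac1{N_k}\sum_n\|g_{k,n}\|^2,\quad \|g\|^2=\frac1K\sum_k\|g\|_k^2.$$

With mini-batch size $B_k$, the agent score of [1] for one epoch is $S_k$, where

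$$S_k(g)^2=\frac6{B_k}\Big(\frac1{N_k}\sum_n\|g_{k,n}\|\Big)^2+\Big(3+\frac6{B_k}\Big)\|\bar g_k\|^2.$$

This is a norm of row $k$, and $\|\bar g_k\|\le S_k(g)\le4\|g\|_k$. Put $S(g)=K^{-1}\sum_kS_k(g)$.

Let $Z_k(g)$ be the average of $B_k$ independent copies of $\omega g_{k,n}$, where $(n,\omega)$ is drawn with scores $\|g_{k,n}\|$. Let $Y(g)=\omega Z_k(g)$, where $(k,\omega)$ is drawn with scores $S_k(g)$. Finally, $g(w)$ denotes the array of gradients $\nabla Q_k(w;x_{k,n})$.

**Algorithm 1 (Current-iterate importance sampling, plain or smoothed).** Start from a fixed $w_0$. For $i=0,\dots,R-1$:

1. Every agent reports the scalar $S_k(g(w_i))$.
2. The server makes $L$ independent draws $(k,\omega)$ with these scores.
3. For each draw, agent $k$ sets $y_0=w_i$ and takes $E_k$ steps $y_{e+1}=y_e-(\mu\omega/E_k)Z_k(g(y_e))$.
4. The server sets $w_{i+1}$ to the average of the $L$ resulting models.

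The output is $\bar w=R^{-1}\sum_{i<R}w_i$.

Until Section IV-C we take $E_k=1$, as in the classification experiment of [1]. Then

$$w_{i+1}=w_i-\frac\mu L\sum_{l=1}^LY_{i,l},\tag{2}$$

with conditionally independent copies $Y_{i,l}$ of $Y(g(w_i))$. The plain version is ISFedAvg, sampled with replacement, with the probabilities evaluated at the current model as in [1, Sec. IV-C]. The *optimal probabilities* of [1, Lemmas 6 and 7] use plain draws with all scores computed from $g(w^o)$.

## III. Convergence Analysis

### A. Modeling Conditions

**Assumption 1.** Each $Q_k(\cdot;x)$ is convex with a $\delta$-Lipschitz gradient. The risk $J$ is finite and has a minimizer with $\|w_0-w^\star\|\le D$ and $\mathbb E\|g(w^\star)\|^2<\infty$.

**Assumption 2.** One of the following holds.

- (a) The $K$ local data sets are independent. We call each data set a *block* and set $m=K$.
- (b) $N_k=N$, $B_k\le B$, and all $KN$ samples are independent. We call each sample a *block* and set $m=KN/B$.

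The blocks may have different distributions. We assume neither strong convexity nor bounded gradients. Define

$$s^2=\mathbb ES(g(w^\star))^2,\qquad \beta^2=\mathbb E\|\nabla P(w^\star)\|^2,\qquad \mathcal E=\frac{D^2}{\mu R}+\frac{\mu s^2}L+\mu R\beta^2.$$

### B. Error Recursion

We use three standard facts about a convex $F$ with a $\delta$-Lipschitz gradient [21]. The first is co-coercivity:

$$\langle\nabla F(w)-\nabla F(w'),w-w'\rangle\ge\delta^{-1}\|\nabla F(w)-\nabla F(w')\|^2.\tag{3}$$

If also $F\ge0$, then

$$\|\nabla F(w)\|^2\le2\delta F(w),\qquad F(w')\le2F(w)+\delta\|w-w'\|^2.\tag{4}$$

The last inequality follows from the preceding one and the quadratic upper bound on $F$.

Let $W(V,V')$ be the quadratic Wasserstein distance between the laws of two random vectors. Thus $W^2$ is the least value of $\mathbb E\|V-V'\|^2$ over couplings. It satisfies the triangle inequality, and optimal couplings can be chosen measurably [22, Cor. 5.22].

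**Lemma 1 (Moments and transport of the gradient estimate).** *For both kinds of draw, $\mathbb EY(g)=\bar g$, $\mathbb E\|Y(g)\|^2\le3S(g)^2$, and*

$$W^2(Y(g),Y(g'))\lesssim\big(S(g)+S(g')\big)S(g-g').\tag{5}$$

*For smoothed draws, in addition,*

$$W^2(Y(g),Y(g'))\lesssim\|g-g'\|^2.\tag{6}$$

*Proof.* See Appendix A. ∎

Write $P=n_0^{-1}\sum_jF_j$, where $n_0\ge m$ is the number of blocks and $F_j$ is the average loss on block $j$. Set

$$H_j(w)=F_j(w)-F_j(w^\star)-\langle\nabla F_j(w^\star),w-w^\star\rangle\ge0,\qquad H=\frac1{n_0}\sum_jH_j.$$

Since $\mathbb E\nabla P(w^\star)=0$, we have $\mathbb EH(w)=J(w)-J(w^\star)$ for deterministic $w$. We measure progress on the training data by $e_i=\mathbb EH(w_i)$ and $\bar e=R^{-1}\sum_{i<R}e_i$.

Applying (4) to the Bregman divergence of each loss gives $\|g(w)-g(w^\star)\|^2\le2\delta H(w)$. Hence

$$\mathbb ES(g(w_i))^2\lesssim s^2+\delta e_i.\tag{7}$$

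Call a recursion of the form (2) *admissible* if, given the data and the past, the $Y_{i,l}$ are independent with mean $\nabla P(w_i)$, and if $\mathbb E\|Y_{i,l}\|^2\lesssim s^2+\delta e_i$. Both versions of Algorithm 1 are admissible.

**Lemma 2 (Error on the training data).** *Every admissible recursion with $\mu\delta\le c$ satisfies $\bar e\lesssim\mathcal E$.*

*Proof.* See Appendix B. ∎

To reach the test error, replace block $j$ by an independent copy and run the algorithm on the new data, obtaining iterates $w_i^{(j)}$. Couple the two runs by pairing their $L$ estimates in each round, using an independent optimal coupling for each pair. Each run keeps its own transition kernel. Therefore $\bar w^{(j)}$ has the law of $\bar w$ and is independent of the original block $j$. Let

$$\varepsilon^2=\max_{i<R}\frac1{n_0}\sum_j\mathbb E\|w_i-w_i^{(j)}\|^2.$$

**Lemma 3 (From training error to test error).** $\mathbb EJ(\bar w)-J(w^\star)\le2\bar e+\delta\varepsilon^2$.

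*Proof.* By the independence just noted, the left side equals $n_0^{-1}\sum_j\mathbb EH_j(\bar w^{(j)})$. Apply (4) to $H_j$ at $\bar w$ and $\bar w^{(j)}$, then use the convexity of $H$ and of the squared norm. ∎

**Lemma 4 (Mean-square stability).** *Suppose $\mu\delta\le c$ and $\mu\delta R\le m$. Let $\chi=0$ for smoothed draws and $\chi=1$ for plain draws. Then*

$$\delta\varepsilon^2\lesssim\mathcal E+\chi\,\frac{\mu^3\delta^2R}{L^2}(s^2+\delta\mathcal E).$$

*Proof.* See Appendix C. ∎

### C. Main Theorem

It remains to choose the step-size. For smoothed draws take

$$\mu=\min\Big\{\frac c\delta,\ \frac m{\delta R},\ \frac{D\sqrt L}{s\sqrt R},\ \frac D{\beta R}\Big\}.\tag{8}$$

Then $\mathcal E\le3D^2/(\mu R)$. For plain draws take the minimum of (8) and the two values

$$\Big(\frac{DL}{\delta sR}\Big)^{1/2},\qquad \frac1\delta\Big(\frac{L^2}R\Big)^{1/3}.\tag{9}$$

The extra term in Lemma 4 is then at most $D^2/(\mu R)+\mathcal E$. Lemmas 2–4 now give the result.

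**Theorem 1 (Test error under importance sampling).** *Let Assumptions 1 and 2 hold, with $E_k=1$. With smoothed draws and step-size (8), Algorithm 1 satisfies*

$$\mathbb EJ(\bar w)-J(w^\star)\lesssim\frac{sD}{\sqrt T}+\beta D+\delta D^2\Big(\frac1R+\frac1m\Big).$$

*With plain draws and the step-size restricted by (9), the same bound holds after adding*

$$D\sqrt{\frac{\delta Ds}T}+\frac{\delta D^2}{T^{2/3}}.\tag{10}$$

Suppose $\delta$, $D$, $s$ and $\sqrt K\beta$ are bounded and $m=K$. Then both versions reach test error $O(K^{-1/2})$ with $T=K$ uploads, for any $L\le\sqrt K$. The plain version keeps the leading term $sD/\sqrt T$ when $s\gtrsim\delta D$. The smoothed version keeps it in all cases.

## IV. Limits of Importance Sampling

### A. A Lower Bound for All Algorithms

We allow an algorithm to read all gradient norms, at any points, for free. It may also choose $T$ agents adaptively and receive all of their data.

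**Theorem 2 (Optimality of the leading terms).** *Let $K$ be even, let $\alpha K\in\{1,\dots,K/2\}$, and let $0<4\alpha G\le\delta D$. For every such algorithm there is a problem satisfying Assumptions 1 and 2, with $s\asymp\alpha G$ and $\beta\asymp G\sqrt{\alpha/K}$, on which the test error is at least*

$$c\big(sD/\sqrt T+\beta D\big).$$

*If agents are selected uniformly and $\alpha T\ge1$, the lower bound improves to $csD/\sqrt{\alpha T}$.*

*Proof.* Take $M=N_k=B_k=1$ and $w_0=0$. Half of the agents have loss $\frac\delta2(|w|-D/2)_+^2$. Another $\alpha K$ agents have loss $x_kw$, where the $x_k\in\{\pm G\}$ are independent with mean $\theta\epsilon G$. Here $\theta=\pm1$ is unknown and $\epsilon\le1/4$. The remaining losses are zero.

Then $w^\star=-\theta(D/2+2\alpha\epsilon G/\delta)$, so $|w^\star|\le D$, and $s$ and $\beta$ have the stated orders. Every $w$ with $\theta w\ge0$ has excess risk at least $\alpha\epsilon GD/2$.

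The norms carry no information about $\theta$. The expected number of signs observed is at most $T'=\min\{T,\alpha K\}$, or $T'=\alpha T$ under uniform selection. Choose $\epsilon=1/(4\sqrt{T'})$. By the chain rule, the Kullback–Leibler divergence between the two laws of the observations is at most $3T'\epsilon^2=3/16$. By Pinsker's inequality, for one value of $\theta$ the output satisfies $\theta w\ge0$ with probability at least $1/3$. The test error is then at least $\alpha GD/(24\sqrt{T'})$. ∎

Thus importance sampling can reduce the leading term in the number of uploads by the factor $1/\alpha$, at equal test error.

### B. The Optimal Probabilities Can Overfit

Optimization analyses use only the mean and the variance of the gradient estimate. For the test error, those two properties give a weaker guarantee.

**Lemma 5 (Test error of an arbitrary unbiased rule).** *If $\mu\delta\le c$ and $\mu\delta R\le m$, every admissible recursion satisfies*

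$$\mathbb EJ(\bar w)-J(w^\star)\lesssim\mathcal E+\frac{\mu^2\delta R}L(s^2+\delta\mathcal E).$$

*Proof.* Let $z_i$ be gradient descent on $P$ with the same start and step-size. The estimate $Y(g)=\bar g$ has all the properties in Lemma 1, including (6), and Lemmas 2–4 use nothing else about $Y$. So the average $\bar z$ has test error $O(\mathcal E)$.

By (3), the map $w\mapsto w-\mu\nabla P(w)$ is nonexpansive. Hence $\mathbb E\|w_i-z_i\|^2$ grows by at most $C\mu^2(s^2+\delta e_i)/L$ in round $i$. Sum over the rounds, use Lemma 2, and apply (4) to $J-J(w^\star)$. ∎

For bounded parameters, $L=1$ and $K\le T\le K^{3/2}$, the choice $\mu\asymp T^{-2/3}$ gives $O(T^{-1/3})$. This rate is sharp, and the optimal probabilities themselves realize the worst case.

**Theorem 3 (Overfitting under the optimal probabilities).** *There is a universal integer $q$ with the following property. For every multiple $K$ of $q^2$ and every $T\ge K$, there is a problem in dimension $O(K\log T)$ with Lipschitz losses, $N_k=1$, $\delta=1$, $D=2$, $s\asymp1$ and $\beta=K^{-1/2}$, such that:*

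1. *For every data set, $P$ has a minimizer. All its minimizers give the same optimal probabilities, and these lie in $[1/(qK),2/K]$.*
2. *ISFedAvg with these probabilities, $L=B_k=E_k=1$ and $R=T$ satisfies*

$$\mathbb EJ(\bar w)-J(w^\star)\ge cT^{-1/3}\qquad\text{for every }\mu\in(0,2].$$

*The Lipschitz constant is universal.*

*Proof.* See Appendix D. ∎

By the first item, the rule is admissible on this problem, so Lemma 2 shows that it trains well. Nevertheless, among budgets $T\ge K$ it needs order $K^{3/2}$ uploads to reach test error $O(K^{-1/2})$. The current-iterate rule needs $K$.

The conclusion persists, with adjusted constants, if $\frac\nu2\|w\|^2$ is added to every loss and $\nu$ is small enough in terms of $K$ and $T$. Indeed, as $\nu\to0$ the regularized minimizer tends to a minimizer of $P$, so the probabilities converge. The test error then converges uniformly over $\mu\in[0,2]$. Strong convexity, as assumed in [1], therefore excludes the effect only if it is quantitatively strong enough.

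### C. Practical Issues

Federated implementations usually take several local steps. The smoothed rule tolerates them at the usual cost of a term of order $R^{-2/3}$. Let $E=\max_kE_k$ and $s_2^2=K^{-1}\sum_k\mathbb ES_k(g(w^\star))^2$.

**Theorem 4 (Test error with local epochs).** *Let Assumptions 1 and 2(a) hold. If $E\mu\delta\le c$, $E(\mu\delta)^3R\le c$ and $\mu\delta R\le K$, then Algorithm 1 with smoothed draws has test error $O(\mathcal E+\delta\mu^2s_2^2)$. For a suitable $\mu$, this is the bound (1) with the additional terms*

$$\frac{(\delta s_2^2D^4)^{1/3}+\delta D^2E^{1/3}}{R^{2/3}}+\frac{\delta D^2E}R.$$

*Proof.* See Appendix E. ∎

Three limitations remain. First, every agent computes and reports a score in every round, as in [6], so the saving is in uploaded vectors and not in local computation. Second, our draws are with replacement, and we do not analyze the stale probability updates or the systematic sampler of [1]. Third, we do not know whether the term (10) is necessary for plain draws.

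## V. Conclusion

Unbiasedness and small variance control how well a sampling rule trains, but they do not ensure an optimal test error. Probabilities computed at the empirical minimizer can slow the learning rate from $T^{-1/2}$ to $T^{-1/3}$. Probabilities computed at the current iterate avoid this loss, because co-coercivity controls the gradient differences that move them. With smoothed weights, two-layer importance sampling attains the minimax leading terms in every dimension.

## Appendix A: A Single Draw, and Proof of Lemma 1

**Lemma 6 (Transport bound for one draw).** *Let $V_1,\dots,V_N$ be random vectors with $\mathbb E\|V_j\|^2\le t_j^2$. Let $V=\omega V_j$ for an independent draw with scores $t$. Then $\mathbb EV=N^{-1}\sum_j\mathbb EV_j$ and $\mathbb E\|V\|^2\le3\bar t^2$.*

*Let $(V_j',t_j')$ be a second such family, let $|t_j-t_j'|\le\gamma_j$, and let $\bar\gamma$ be the mean of the $\gamma_j$.*

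- *(a) If $W^2(V_j,V_j')\lesssim(t_j+t_j')\gamma_j$ for all $j$, then $W^2(V,V')\lesssim(\bar t+\bar t')\bar\gamma$.*
- *(b) For smoothed draws, if $W(V_j,V_j')\lesssim\gamma_j$ for all $j$, then $W^2(V,V')\lesssim N^{-1}\sum_j\gamma_j^2$.*

*Proof.* Put $a_j=t_j$ for plain draws and $a_j=(t_j+\bar t)/2$ for smoothed draws. Then $p_j=a_j/(N\bar t)$ and $t_j\le2N\bar tp_j$. The moment claims follow, since $\mathbb E\xi=1$ and $\mathbb E\xi^2\le4/3$. If $\bar t'=0$, then $V'=0$ and $\bar t\le\bar\gamma$, which gives (a) and (b). So assume $\bar t,\bar t'>0$.

Let $\psi=\mathbf 1_{[0,1)}$ for plain draws and $\psi(u)=2(1-u)_+$ for smoothed draws. For $u\ge0$ put $\omega_j(u)=\psi(u/p_j)/(Np_j)$, or zero if $p_j=0$. A draw is a uniform point of $\Omega=\{(j,u):0\le u<p_j\}$, with weight $\omega_j(u)$.

Couple the two points so that they agree on $\Omega\cap\Omega'$, and there couple $V_j,V_j'$ optimally. Elsewhere use $\|V-V'\|^2\le2\|V\|^2+2\|V'\|^2$. Since $\omega'$ vanishes outside $\Omega'$ and $\omega$ vanishes outside $\Omega$,

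$$W^2(V,V')\le2\sum_j\int_0^\infty W^2\big(\omega_j(u)V_j,\omega_j'(u)V_j'\big)\,du.\tag{11}$$

By symmetry, consider an index with $p_j\ge p_j'$ and $p_j>0$. Write $\omega_jV_j-\omega_j'V_j'=\omega_j(V_j-V_j')+(\omega_j-\omega_j')V_j'$. Its integral in (11) is at most a constant times

$$\frac{W^2(V_j,V_j')}{N^2p_j}+I_j,\qquad I_j=t_j'^2\int(\omega_j-\omega_j')^2du.$$

In case (a), the first term is $O((\bar t+\bar t')\gamma_j/N)$, because $t_j+t_j'\le2N(\bar t+\bar t')p_j$. In case (b), it is $O(\gamma_j^2/N)$, because $p_j\ge1/(2N)$.

If $p_j'=0$, then $I_j=0$. Otherwise put $r=p_j'/p_j$. Direct integration gives

$$N^2\int(\omega_j-\omega_j')^2du=\begin{cases}(1-r)/p_j'&\text{(plain)},\\[2pt] \frac43(1-r)^2/p_j'&\text{(smoothed)}.\end{cases}$$

Since $1-xy\le(1-x)_++(1-y)_+$ for $x,y\ge0$,

$$1-r\le\frac{|a_j-a_j'|}{a_j'}+\frac{|\bar t-\bar t'|}{\bar t'}\le\frac{\gamma_j+\bar\gamma}{a_j'}+\frac{\bar\gamma}{\bar t'}.$$

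Using $t_j'\le2N\bar t'p_j'$, we get for both kinds of draw

$$I_j\lesssim\bar t'^2p_j'(1-r)\le\bar t'(\gamma_j+\bar\gamma)/N+\bar t'p_j'\bar\gamma.$$

For smoothed draws $a_j'\ge\bar t'/2$, so also

$$I_j\lesssim\bar t'^2p_j'(1-r)^2\lesssim(\gamma_j^2+\bar\gamma^2)/N+p_j'\bar\gamma^2.\tag{12}$$

Summing over $j$ proves (a) and (b). ∎

*Proof of Lemma 1.* Apply Lemma 6 inside agent $k$, with $V_n=g_{k,n}$ and $\gamma_n=\|g_{k,n}-g'_{k,n}\|\le t_n+t_n'$. For averages of $B_k$ independent copies, independent optimal couplings give

$$W^2(Z_k(g),Z_k(g'))\le\|\bar g_k-\bar g_k'\|^2+W^2(V,V')/B_k.$$

Similarly, $\mathbb E\|Z_k(g)\|^2\le\|\bar g_k\|^2+\mathbb E\|V\|^2/B_k$. By the definition of $S_k$,

$$\mathbb E\|Z_k(g)\|^2\le S_k(g)^2,\qquad W^2(Z_k(g),Z_k(g'))\lesssim\big(S_k(g)+S_k(g')\big)S_k(g-g').\tag{13}$$

For smoothed draws, also

$$W(Z_k(g),Z_k(g'))\lesssim\|g-g'\|_k.\tag{14}$$

Now apply Lemma 6 across agents, with $V_k=Z_k(g)$ and $t_k=S_k(g)$. Taking $\gamma_k=S_k(g-g')$ gives (5), and taking $\gamma_k=4\|g-g'\|_k$ gives (6). ∎

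## Appendix B: Proof of Lemma 2

Let $r_i=\mathbb E\|w_i-w^\star\|^2$. We have $\nabla P=\nabla P(w^\star)+\nabla H$, and $H$ is convex with $H(w^\star)=0$. Therefore

$$-2\mu\langle\nabla P(w),w-w^\star\rangle\le\frac{\|w-w^\star\|^2}R+\mu^2R\|\nabla P(w^\star)\|^2-2\mu H(w).$$

By (4) and admissibility, the averaged estimate in (2) has second moment at most $2\beta^2+4\delta e_i+C(s^2+\delta e_i)/L$. For $\mu\delta\le c$ we obtain

$$r_{i+1}\le(1+1/R)r_i-\mu e_i+3\mu^2R\beta^2+C\mu^2s^2/L.\tag{15}$$

Multiply by $(1+1/R)^{-i-1}$, which lies in $[1/3,1]$, and sum over $i<R$. This gives $\mu R\bar e\lesssim D^2+\mu^2R^2\beta^2+\mu^2Rs^2/L$. ∎

## Appendix C: Proof of Lemma 4

Fix $i$ and $j$. Condition on both data sets and on the iterates $w=w_i$ and $w'=w_i^{(j)}$. Let $g,g'$ be the two gradient arrays, and let $g_\circ,g_\circ'$ be the same arrays with block $j$ set to zero. With $F_j'$ the loss on the replacement block, put

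$$d=w-w',\qquad \Delta=g_\circ-g_\circ',\qquad f=\frac{\nabla F_j(w)-\nabla F_j'(w')}{n_0}.$$

Then $\bar g-\bar g'=\bar\Delta+f$. Applying (3) to each shared sample gives $\langle d,\bar\Delta\rangle\ge\|\Delta\|^2/\delta$, so

$$\|d-\mu\bar\Delta\|^2\le\|d\|^2-\mu\|\Delta\|^2/\delta.$$

By Young's inequality and the independence of the $L$ pairs, the next difference $d^+$ satisfies

$$\mathbb E\|d^+\|^2\le\Big(1+\frac1R\Big)\|d\|^2-\frac\mu\delta\|\Delta\|^2+2R\mu^2\|f\|^2+\frac{\mu^2}LW^2(Y(g),Y(g')).\tag{16}$$

Let $A_j=(S(g)+S(g_\circ))S(g-g_\circ)$, and define $A_j'$ likewise. The triangle inequality and (5) give

$$W^2(Y(g),Y(g'))\lesssim W^2(Y(g_\circ),Y(g_\circ'))+A_j+A_j'.$$

*The shared data.* For smoothed draws, the first term is $O(\|\Delta\|^2)$ by (6), and the negative term in (16) absorbs it. For plain draws, it is $O((S(g_\circ)+S(g_\circ'))\|\Delta\|)$ by (5). Maximizing over $\|\Delta\|$ in (16) leaves at most

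$$C\frac{\mu^3\delta}{L^2}\big(S(g_\circ)^2+S(g_\circ')^2\big).$$

Here $S(g_\circ)^2\le2S(g)^2+2A_j$, because $S(g-g_\circ)^2\le A_j$.

*The replaced block.* Under Assumption 2(a), $\sum_jS(g-g_\circ)=S(g)$. Under Assumption 2(b),

$$\sum_jS(g-g_\circ)\le\frac4{KN}\sum_{k,n}\|g_{k,n}\|\le2\sqrt B\,S(g).$$

Since $S(g_\circ)\le S(g)+S(g-g_\circ)$, both cases give $n_0^{-1}\sum_jA_j\lesssim S(g)^2/m$. Unconditionally, $g'$ has the law of $g$, so $\mathbb EA_j'=\mathbb EA_j$.

Independence of the blocks gives $\beta^2=n_0^{-2}\sum_j\mathbb E\|\nabla F_j(w^\star)-\mathbb E\nabla F_j(w^\star)\|^2$. Insert $\nabla F_j(w^\star)$ and $\nabla F_j'(w^\star)$ in the definition of $f$ and use (4). This yields

$$\frac1{n_0}\sum_j\mathbb E\|f\|^2\lesssim\frac{\beta^2}m+\frac{\delta e_i}{m^2}.$$

*Summation.* Average (16) over $j$, use (7), and iterate from $d=0$. With $v=s^2+\delta\bar e$ and $\kappa=\mu\delta R/m\le1$,

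$$\delta\varepsilon^2\lesssim\kappa\mu R\beta^2+\kappa^2\bar e+\kappa\frac{\mu v}L+\chi\frac{\mu^3\delta^2Rv}{L^2}.\tag{17}$$

Lemma 2 and $\mu\delta\le c$ complete the proof. ∎

## Appendix D: Proof of Theorem 3

The gradients at $w^o$ will mark a set of coordinates that depends on the data. The optimal probabilities then place unusually large noise on this set, and a penalty detects that noise only on fresh data.

**Step 1: a code.** Write $K=qn$ and $n=q\ell$. Give each agent a label $j(k)\in\{1,\dots,n\}$, using every label $q$ times. Split the labels into $\ell$ groups of size $q$, and let $\rho=2/\log_2q$.

There are $q^\ell$ sets with one label from each group. At most $2^\ell q^{(1-\rho)\ell}$ of them share more than $\rho\ell$ labels with a given one. Greedy selection therefore produces $2^\ell$ such sets $A_y$, indexed by $y\in\{\pm1\}^\ell$, with

$$|A_y\cap A_{y'}|\le\rho\ell\qquad(y\ne y').$$

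Agent $k$ holds one uniform sign $x_k$, independently of the others. Put $A(x)=A_{(x_1,\dots,x_\ell)}$.

**Step 2: the losses.** Let $\phi(t)=t^2/2$ for $0\le t\le1$ and $\phi(t)=t-1/2$ for $t>1$. The Moreau envelope $\widetilde F(w)=\min_{w'}\{F(w')+\frac12\|w-w'\|^2\}$ of a convex Lipschitz function is convex, has the same Lipschitz bound, and has a 1-Lipschitz gradient. The envelope of the distance to a closed convex set is $\phi$ of that distance.

The model has separate components $u$, $v^{(0)},\dots,v^{(\lceil\log_2T\rceil)}$ and $(z,z_0)$, and starts at zero. The loss of agent $k$ is the sum of the following terms.

- For $u\in\mathbb R$, the term is $T^{-1/3}\phi((2-u)_+)$.

- For each $v^{(b)}\in\mathbb R^n$, the term is
$$2^{-b}\big\langle \mathbf e_{j(k)}-\mathbf 1/n,\,v^{(b)}\big\rangle+\phi\big(\operatorname{dist}(v^{(b)},\mathcal C_k(x_k))\big).$$
Here $\mathbf e_j$ is a coordinate vector, and $\mathcal C_k=\mathbb R^n$ for $k>\ell$. For $k\le\ell$, with $h=T^{-1/6}/8$ and $v_A$ the restriction of $v$ to $A$,
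$$\mathcal C_k(x_k)=\{v:\|v_{A_y}\|\le h\text{ for all }y\text{ with }y_k\ne x_k\}.$$

- For $(z,z_0)\in\mathbb R^K\times\mathbb R$, the term is $x_kz_k+\widetilde\Phi_k(z,z_0)$, where
$$\Phi_k(z,z_0)=\max\Big\{0,\ \max_{x'\in\{\pm1\}^K}\big[-\langle x',z\rangle/K+r_{k,x'}z_0\big]\Big\}.$$
We set $r_{k,x'}=0$ if $j(k)\in A(x')$. The other $q(q-1)\ell$ values are split equally between $r$ and $-r$, with $r$ fixed in Step 3.

All linear terms cancel in $J$, and the remaining terms are nonnegative. So $J$ has minimum zero, attained at $u=2$ with all other components zero. At this point $s\asymp1$ and $\beta^2=1/K$.

**Step 3: the optimal probabilities.** Take $u=2$, $v^{(b)}=0$, $z_0=0$ and $z=-\Theta x$. In $\Phi_k$, the piece $x'=x$ exceeds all others by at least $2\Theta/K$. For large $\Theta$, the gradient of $\widetilde\Phi_k$ is the slope of this piece.

The last component of agent $k$'s gradient is then $(x_k\mathbf e_k-x/K,\ r_{k,x})$. These vectors sum to zero, as do the other components. The point therefore minimizes $P$. Summing (3) over the agents shows that every minimizer gives the same individual gradients.

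Their squared norms are $a^2+r_{k,x}^2$, where $a\le2$ depends on neither $k$ nor $x$. Choose $r$ so that $a^2+r^2=(q+1)^2a^2$. The mean norm is then $qa$. Thus an agent's weight $1/(Kp_k)$ is $q$ if its label lies in $A=A(x)$, and $q/(q+1)$ otherwise. This proves the first item.

Given $x$, these probabilities are fixed, so each component of the model follows its own recursion. We condition on $x$ from now on.

**Step 4: small step-sizes.** Let $\mu_0=T^{-2/3}$. If $\mu\le\mu_0$, then $\mathbb E\bar u\le\mu T^{2/3}\le1$. By Jensen's inequality, the $u$ component alone contributes at least $T^{-1/3}/2$ to the test error.

**Step 5: the noise.** If $\mu_0<\mu\le2$, choose $b$ with $\mu'=2^{-b}\mu\in[\mu_0,2\mu_0)$. Without its penalty, $v^{(b)}$ would equal $-\mu'X(t)$ after $t$ rounds. Here $X(t)$ is a sum of $t$ independent copies of the centered vector $\zeta=\omega(\mathbf e_{j(k)}-\mathbf 1/n)$.

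Put $\lambda_j=q$ for $j\in A$ and $\lambda_j=1$ otherwise. A label with weight $\omega$ is drawn with probability $1/(n\omega)$. Since $q\le n$,

$$\mathbb E\zeta_j^2\le\frac{2\lambda_j}n,\qquad \mathbb E\zeta_j^4\le\frac{2\lambda_j^3}n,\qquad\text{and}\qquad \mathbb E\zeta_j^2\ge\frac q{2n}\ \text{ for }j\in A.$$

Let $\tau=T/n\ge q$ and $M_j=\max_{t\le T}|X_j(t)|$. Doob's inequality gives

$$\mathbb EM_j^4\le(4/3)^4(12\lambda_j^2\tau^2+2\lambda_j^3\tau)\le45\lambda_j^2\tau^2.\tag{18}$$

For $A_y\ne A$, split $A_y$ into its parts outside and inside $A$. By Cauchy–Schwarz,

$$\|X(t)_{A_y}\|^2\le\Big(\ell\sum_{j\notin A}M_j^4\Big)^{1/2}+\Big(\rho\ell\sum_{j\in A}M_j^4\Big)^{1/2}.$$

The right side depends on neither $y$ nor $t$. By (18), its mean is at most $\sqrt{45}\,T(q^{-1/2}+\rho^{1/2})$. Let $c_0=1/23040$. For a large enough universal $q$, Markov's inequality shows that, with probability at least $1-c_0$,

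$$\|X(t)_{A_y}\|^2\le T/256\qquad\text{for all }t\le T\text{ and all }A_y\ne A.\tag{19}$$

Next let $\bar X=T^{-1}\sum_{t<T}X(t)$. The squared coefficients of the increments in $\bar X$ sum to at least $T/4$. Hence $\mathbb E\|\bar X_A\|^2\ge\ell\cdot\frac T4\cdot\frac q{2n}=T/8$. By (18), $\mathbb E\|\bar X_A\|^4\le\ell\sum_{j\in A}\mathbb EM_j^4\le45T^2$. The Paley–Zygmund inequality gives, with probability at least $2c_0$,

$$\|\bar X_A\|^2\ge T/16.\tag{20}$$

**Step 6: the test error.** With probability at least $c_0$, both (19) and (20) hold. None of the training sets $\mathcal C_k(x_k)$ contains the constraint for $A$. By (19), $-\mu'X(t)$ therefore lies in all of them. Induction on $t$ shows that the penalties have zero gradient throughout, so the actual iterate equals $-\mu'X(t)$. By (20), $\|\bar v^{(b)}_A\|\ge2h$.

For each $k\le\ell$, a fresh sign equals $-x_k$ with probability $1/2$. The set $\mathcal C_k(-x_k)$ does impose $\|v_A\|\le h$, so the penalty is then at least $\phi(h)=T^{-1/3}/128$. Consequently

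$$\mathbb EJ(\bar w)-J(w^\star)\ge c_0\cdot\frac\ell{2K}\cdot\frac{T^{-1/3}}{128}=\frac{c_0}{256q^2}\,T^{-1/3}.\qquad∎$$

## Appendix E: Proof of Theorem 4

Write $|V|=(\mathbb E\|V\|^2)^{1/2}$, conditionally on the data and the starting points. Let $t_k=S_k(g(w))$. Smoothed weights satisfy $\omega\le4$ and $\omega t_k\le4\bar t$. Let $U_k(w,\omega)$ be the average of the $E_k$ estimates $Z_e$ in a local run. Then (2) holds with $Y=\omega U_k(w,\omega)$. Whenever we compare two local runs, we couple their estimates optimally at every step.

**Step 1: one local run.** By (13), $|Z_e|\le t_k+4\delta|y_e-w|$. Also $|y_e-w|\le\mu\omega\max_e|Z_e|$. For $\mu\delta\le c$, these inequalities give

$$|Z_e|\le2t_k,\qquad |y_e-w|\le2\mu\omega t_k,\qquad \|\mathbb EU_k-\nabla P_k(w)\|\lesssim\mu\delta t_k.\tag{21}$$

**Step 2: one start and two weights.** By (14), $|Z_e-Z_e'|\lesssim\delta|y_e-y_e'|$. Also

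$$|y_e-y_e'|\le4\mu\max_e|Z_e-Z_e'|+2\mu|\omega-\omega'|t_k.$$

Therefore $|U-U'|\lesssim\mu\delta|\omega-\omega'|t_k$. Together with (21), this gives

$$|\omega U-\omega'U'|\lesssim|\omega-\omega'|t_k,\qquad \|\mathbb E(\omega U-\omega'U')-(\omega-\omega')\nabla P_k(w)\|\lesssim\mu\delta|\omega-\omega'|t_k.\tag{22}$$

**Step 3: two starts and one weight.** Let $d=w-w'$ and

$$\Gamma_k(\omega)=\frac1{E_k}\sum_{e<E_k}\mathbb E\|g(y_e)-g(y_e')\|_k^2\ \ge\ \frac1E\|g(w)-g(w')\|_k^2.$$

By (14), $E_k^{-1}\sum_e|Z_e-Z_e'|^2\lesssim\Gamma_k$, and so $|y_e-y_e'-d|\lesssim\mu\sqrt{\Gamma_k}$. Applying (3) at the local iterates yields

$$|U-U'|^2\lesssim\Gamma_k,\qquad \langle d,\mathbb E(U-U')\rangle\ge\frac{\Gamma_k}\delta-C\mu\Gamma_k\ge\frac{\Gamma_k}{2\delta}.\tag{23}$$

**Step 4: the training error.** Convexity and smoothness give

$$\langle\nabla H_k(y),w-w^\star\rangle\ge H_k(w)-\tfrac\delta2\|y-w\|^2.$$

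By (21), $|y_e-w|\le8\mu\bar t$, $\mathbb E\|Y\|^2\lesssim\bar t^2$ and $\|\mathbb EY-\nabla P(w)\|\lesssim\mu\delta\bar t$. The derivation of (15) therefore acquires only the extra term $C\mu^3\delta(s^2+\delta e_i)$. It follows that $\bar e\lesssim\mathcal E+\delta\mu^2s^2$, where $s\le s_2$.

**Step 5: stability.** Replace agent $j$, and keep the notation $d,\Delta,f$ of Appendix C. Put

$$\pi=\frac{t_j+t_j'}K,\qquad \Lambda=\frac{\bar tt_j+\bar t't_j'}K,$$

so that $\pi^2\le2\Lambda$. Represent the draws by points $(k,u)$ as in Appendix A. The coupling inequality (11) remains valid when the vectors depend on the weight. The difference of the means is likewise a sum of integrals over $u$.

For $k\ne j$ with $p_k\ge p_k'$, compare the two runs through $\omega_kU_k(w',\omega_k)$. If $p_k<p_k'$, use $\omega_k'U_k(w,\omega_k')$. Let $\hat\omega_k$ be the weight in this intermediate run, and set

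$$\Gamma=\sum_{k\ne j}\int\hat\omega_k\Gamma_k(\hat\omega_k)\,du\ \ge\ \|\Delta\|^2/E.$$

There are three contributions.

- *Changes of start.* By (23), these contribute $O(\Gamma)$ to $W^2(Y,Y')$. Their contribution $G$ to $\mathbb EY-\mathbb EY'$ satisfies $\langle d,G\rangle\ge\Gamma/(2\delta)$ and $\|G\|^2\lesssim\Gamma$.

- *Changes of weight.* Take $\gamma_k=|t_k-t_k'|$, so that $\bar\gamma\lesssim\|\Delta\|+\pi$. By (22) and (12), the contribution to $W^2$ is at most $C\sum_{k\ne j}I_k\lesssim\|\Delta\|^2+\pi^2$. In the mean, the terms $(\omega_k-\omega_k')\nabla P_k$ integrate to zero. By (22) and Cauchy–Schwarz, the remainder has norm $O(\mu\delta(\|\Delta\|+\pi))$.

- *Agent $j$.* By (21), it contributes $O(\Lambda)$ to $W^2$ and $f+O(\mu\delta\pi)$ to the mean.

The counterpart of (16) is therefore

$$\mathbb E\|d^+\|^2\le\Big(1+\frac1R\Big)\|d\|^2-\frac{\mu\Gamma}{2\delta}+CR\mu^2\big(\|f\|^2+\mu^2\delta^2\|\Delta\|^2+\mu^2\delta^2\pi^2\big)+\frac{C\mu^2}L\big(\Gamma+\|\Delta\|^2+\Lambda\big).$$

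Under the step-size conditions, the negative term absorbs every term in $\Gamma$ and $\|\Delta\|^2$. The terms in $f$ and $\Lambda$ are bounded as in Appendix C. The average of $\mathbb E\pi^2$ over $j$ is $O((s_2^2+\delta e_i)/K^2)$.

Hence (17) holds with $\chi=0$ and the extra term $\kappa^2\delta\mu^2(s_2^2+\delta\bar e)$. Lemma 3 proves the first claim. For the second, take the largest $\mu$ that satisfies the step-size conditions and exceeds neither (8) nor $(D^2/(\delta s_2^2R))^{1/3}$. ∎
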